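# The Learnability Horizon of Delayed Information Beyond Markov Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a world that forgets geometrically, a feed arriving $d$ steps late is worth an amount exponentially small in $d$. Up to what delay can this amount be learned, to relative accuracy, from $n$ readings? Plug-in estimates stop at order $\log n$, and a fitted Markov chain reaches order $\sqrt n$ if that model is right. We answer without a model, for stationary finite-alphabet sources with summable strong-mixing coefficients. Two rates matter: the rate $\mu$ at which the best forecast decays, and the *essential rate* $\mu_e\ge\mu$ at which it decays once finitely many modes are filtered out.

First, a single estimator learns the forecast and the temporal information up to delay $n^{\beta-\eta}$, for any $\eta>0$, in every source with $0<\mu<\mu_e$, where $\beta=\frac12(1-\mu/\mu_e)$. The guarantee is pointwise in the source. It gives $n^{1/2-\eta}$ for every irreducible aperiodic finite hidden Markov source with $\mu<\infty$, reversible or not, with an unknown number of states.

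Second, the exponent is optimal in the worst case. Every estimator fails beyond it on some fixed binary source with nearly the same $\mu$ and no smaller $\mu_e$. Without the condition $\mu<\mu_e$, the delay $\log n/2\mu$ is a barrier for all estimators.

Third, we settle two questions of Szpankowski on Markov worlds. No function of the lag-$d$ pair counts passes $\log n/2\mu$. Near a positive chain whose largest slow Jordan block has size $m$, the locally uniform horizon has order exactly $n^{1/(2m)}$.

## 1 Introduction

Howard (1966) and DeGroot (1962) measure information by what it adds to a decision. Szpankowski (n.d.) separates the report from the decision by a delay $d$, and determines how fast the value decays in a Markov world. An additive error bound says little about so small a quantity. The learning question is therefore about the *horizon*: the largest delay at which $n$ readings determine the value up to a factor $1+o(1)$.

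That paper gives two horizons for Markov chains. The plug-in estimate from lag-$d$ pairs stops at $d^*(n)=\log n/2\mu$, and a fitted reversible chain reaches order $\sqrt n$. The second requires the chain to be the truth, and the air-quality data studied there have a tail that the fitted chain misses. The paper asks whether $\log n$ can be passed without a model, and lists noisy reports and non-Markov worlds as open. Szpankowski and Vaccaro (2026) define temporal information for general sources by conditioning on the whole delayed past. They obtain a logarithmic detectable range for plug-in estimates under geometric decay.

Extracting slow modes from a sequence is an old problem. Annihilating filters go back to Prony (1795), and their link with meromorphic continuation to Hadamard (1892) and de Montessus de Ballore (1902). Balancing the next mode against noise is familiar from lattice spectroscopy (Lepage, 1989), and an exponent of the same form arises in tail-index estimation (Hall and Welsh, 1984). Katz, Batenkov and Giordano (2025) study exponential fitting with structured noise. Brown and Grabovsky (2024) find power laws for extrapolating completely monotone functions, where positivity is available. Spectral learning of hidden Markov models (Hsu, Kakade and Zhang, 2012) gives additive guarantees under rank conditions. Our setting has no positivity and no bound on the number of modes, and it requires relative accuracy far beyond the lags that can be measured.

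The exponent has a short explanation. Filter out every isolated mode but the slowest. What remains of the fast part is of order $e^{-\mu_e j}$ at lag $j$, and it meets the noise $n^{-1/2}$ at $j=\log n/2\mu_e$. At that lag the slow part still exceeds the noise by a factor $n^\beta$. Its modes are then determined to accuracy $n^{-\beta}$, which suffices up to delay $n^\beta$. The difficulty is to do this without knowing $\mu_e$ or the modes, and without admitting a spurious slow mode, since one such mode would dominate every long forecast.

**Contributions.** (i) The exact order of decay of delayed information whenever $0<\mu<\mu_e$ (Section 2). (ii) One estimator with pointwise horizon $n^{\beta-o(1)}$ in all such sources (Section 3). (iii) A matching worst-case converse against all functions of the trajectory, and a logarithmic barrier when no gap is assumed (Section 4). (iv) Answers to open problem (1) of Szpankowski (n.d.) and to the conjecture in its Remark 8 (Section 5). The results are asymptotic, and we make no claim about computational efficiency.

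## 2 Setup

Let $(S_t)_{t\in\mathbb Z}$ be stationary on $\{1,\dots,N\}$, with marginal $\pi>0$. Throughout, a *source* has summable strong-mixing coefficients
$$\alpha(j)=\sup\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(S_{\le0}),\ F\in\sigma(S_{\ge j})\}.$$
The learner observes $S_0,\dots,S_n$. Positive constants $c,C$ may depend on the source but not on $n$ or $d$. We write $|\cdot|$ for the $\ell^1$ norm of a vector, or of the coefficients of a polynomial.

The *forecast* at delay $d$ and its norm are
$$Z_d=\mathbb P(S_d=\cdot\mid S_{\le0})-\pi,\qquad \|Z\|^2=\mathbb E\sum_s \frac{Z(s)^2}{\pi(s)} .$$
Stationarity and Jensen's inequality give $\|Z_{d+1}\|\le\|Z_d\|$.

**Definition 1 (Value of a delayed feed).** For a convex payoff $\Phi$, put $\mathcal V_\Phi(d)=\mathbb E\,\Phi(\pi+Z_d)-\Phi(\pi)$. The *temporal information* is $\mathcal T(d)=I(S_{\le0};S_d)$, and the *ceiling* is $\bar{\mathcal V}(d)=\frac12\mathbb E|Z_d|$.

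For Markov chains these are the quantities of Szpankowski (n.d.). We say that an estimate $\hat{\mathcal T}$ *fails* if $|\hat{\mathcal T}/\mathcal T(d)-1|\ge\frac13$.

A polynomial $R(z)=\sum_iR_iz^i$ acts on sequences as a filter, by $(RZ)_d=\sum_iR_iZ_{d+i}$.

**Definition 2 (Two rates).** Let
$$r=e^{-\mu}=\limsup_d\|Z_d\|^{1/d},\qquad \rho=e^{-\mu_e}=\inf_R\ \limsup_d\|(RZ)_d\|^{1/d},$$
where the infimum is over real monic polynomials. For $\rho<r<1$ put
$$\beta=\beta(r,\rho)=\frac12\Big(1-\frac{\log r}{\log\rho}\Big),\qquad \beta(r,0)=\frac12 .$$

Both rates are properties of the observed process. A hidden chain, if there is one, bounds them.

**Proposition 1 (Hidden chains).** *Let $S_t=h(X_t)$, where $X_t$ is a stationary Markov chain whose operator $P$ has spectral radius less than one on mean-zero $L^2$. Then $S$ is a source, $r<1$, and $\rho$ is at most the essential spectral radius of $P$. In particular, $\rho=0$ if $P$ is compact.*

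*Proof.* All operator norms are on mean-zero $L^2$. We have $\alpha(j)\le\|P^j\|$. With $\varphi_s=\mathbf 1\{h=s\}-\pi(s)$,
$$Z_d(s)=\mathbb E[(P^d\varphi_s)(X_0)\mid S_{\le0}],$$
so $\|(RZ)_d\|\le C\|P^dR(P)\|$. Outside any disc larger than the essential spectral radius, $P$ has finitely many eigenvalues, each of finite multiplicity. Take $R$ to annihilate their generalized eigenspaces. ∎

Sensor noise can be included in $X_t$. The case $\rho=0$ covers all irreducible aperiodic finite hidden chains. It also covers chains on a compact space with a positive continuous transition density. Neither class needs to be reversible.

**Lemma 1 (The slow part).** *Let $\rho<r<1$. There are a real monic polynomial $Q$ of degree $p\ge1$, with all roots on $|z|=r$ and largest multiplicity $m$, and a sequence $U$ with $QU=0$, such that:*

*(i) $\|Z_d-U_d\|\le Cr_1^d$ for some $r_1<r$, and no nonzero polynomial of degree less than $p$ annihilates $U$.*

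*(ii) For each $\rho'\in(\rho,r)$ there is a real monic $Q_1$, with roots in $|z|<r$, such that $\|(Q_1(Z-U))_d\|\le C\rho'^d$.*

*(iii) $\|Z_d\|\asymp d^{m-1}r^d$ for $d\ge1$, and the set $\{Z_d/\|Z_d\|\}$ is relatively compact in $L^2$.*

*(iv) $\bar{\mathcal V}(d)\asymp\|Z_d\|$, and $\mathcal T(d)\sim\frac12\|Z_d\|^2$ as $d\to\infty$.*

The proof is in Appendix A. Because the whole past is used, monotonicity prevents the slow modes from cancelling at particular lags. No nondegeneracy condition is needed: $r$ and $m$ describe whichever modes the feed reveals.

## 3 Learning without a model

Set
$$\ell=\lceil\log\log n\rceil,\qquad L=\lceil\sqrt{\log n}\,\rceil,\qquad J=\lceil\log^2n\rceil,\qquad \tau=e^L/\sqrt n .$$
Let $W=(S_{1-\ell},\dots,S_0)$ be the most recent window, with law $P_W$, and put
$$D_j(u,s)=\mathbb P(W=u,\ S_j=s)-P_W(u)\pi(s).$$
Replacing probabilities by empirical frequencies, over a common range of times, gives $\hat P_W$, $\hat\pi$ and $\hat D_j$ for $j\le J+2\ell$. Put $Y_j(u)=\hat D_j(u,\cdot)/\hat P_W(u)$, or zero if $u$ was not seen. All polynomials in the algorithm are real and monic.

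**Algorithm.**

1. *Coarse rate.* Set $\check r=|\hat D_L|^{1/L}-1/\ell$.
2. *Number of slow modes.* Let $\hat p\in[1,\ell]$ be the least degree of a polynomial $A$ with $|(A\hat D)_j|\le\check r^{\,j}$ for all $L\le j\le2L$.
3. *Earliest fit.* Consider pairs $(A,B)$ in which $A$ has degree $\hat p$ and roots in $|z|\le1$, while $B$ has degree at most $\ell$ and roots in $|z|\le\check r$. Choose a pair that minimizes the integer $j_0\in[1,J]$ for which
$$|(AB\hat D)_j|\le\tau\qquad\text{for all } j_0\le j\le J .$$
4. *Merge.* Link roots of $A$ that are within distance $1/\ell$. Replace each root by the mean of its connected cluster, and call the resulting polynomial $\hat Q$.
5. *Extrapolate.* For $d\le L$ set $\hat Z_d=Y_d$. For $d>L$ write $z^{d-L}\bmod\hat Q=\sum_{i<\hat p}\hat b_iz^i$, and set $\hat Z_d=\sum_i\hat b_iY_{L+i}$.

Break ties lexicographically, and output zero if a step is infeasible. The output $\hat Z_d$ is a function of the window $W$. In $\|\hat Z_d-Z_d\|$, this function is held fixed and evaluated on a fresh past.

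**Theorem 1 (Polynomial horizon).** *For every source with $\rho<r<1$ and every $\eta>0$,*
$$\max_{1\le d\le n^{\beta-\eta}}\frac{\|\hat Z_d-Z_d\|}{\|Z_d\|}\longrightarrow0\qquad\text{in probability.}$$

*Proof sketch.* The true pair $(Q,Q_1)$ fits from lag $\log n/2\log(1/\rho')$ onward, so the chosen pair does too. This makes $AB$ nearly divisible by $Q$. The roots of $B$ stay away from those of $Q$, so $A$ itself is within $n^{-\beta+o(1)}$ of $Q$. Any spurious roots lie in $B$, which is discarded. The full proof is in Appendix B.

**Corollary 1 (Values and decisions).** *Under the assumptions of Theorem 1, let $d=d_n\to\infty$ with $d_n\le n^{\beta-\eta}$. Then*
$$\hat{\mathcal T}=\frac12\sum_{u,s}\hat P_W(u)\frac{\hat Z_d(u,s)^2}{\hat\pi(s)},\qquad \hat{\mathcal V}=\frac12\sum_u\hat P_W(u)\,|\hat Z_d(u)|$$
*estimate $\mathcal T(d)$ and $\bar{\mathcal V}(d)$ with relative error $o_P(1)$.*

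*Let $\Phi(b)=\max_a\langle b,v_a\rangle$ have finitely many actions, and suppose the blind payoffs $\langle\pi,v_a\rangle$ are known. Then playing the action that maximizes $\langle\pi+\hat Z_d,v_a\rangle$ gains $\mathcal V_\Phi(d)-o_P(\bar{\mathcal V}(d))$ over the best blind action.*

**Example 1 (An eigenvalue costs nothing).** Observe a chain with spectrum $\{1,0.7,0.3\}$ through a noisy sensor that sees both modes. A ratio estimate that treats the mode $0.3$ as bias supports the exponent $\beta(0.7,0.3)\approx0.35$. But this mode can be filtered out, so $\rho=0$ and Theorem 1 gives the exponent $\frac12$. The value $0.35$ becomes the true limit over all sources with $r\approx0.7$ and $\rho\le0.3$, as the next section shows.

## 4 The converse

Theorem 1 concerns one source at a time. A matching converse must therefore defeat each estimator on a *fixed* source, rather than on sources that change with $n$.

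**Theorem 2 (Optimality).** *Let $\hat{\mathcal T}_n$ be any sequence of functions of $S_0,\dots,S_n$, used to estimate $\mathcal T(d_n)$. In each case below there is an exponentially mixing binary source, with the stated rates, on which*
$$\limsup_n\mathbb P(\hat{\mathcal T}_n\text{ fails})\ge\tfrac12 .$$

*(a) Gap. Let $0\le\rho_0<r_0<1$, $\eta>0$ and $d_n\ge n^{\beta(r_0,\rho_0)+\eta}$. The source has $\rho\le\rho_0<r$ and $r_0-\eta\le r\le r_0$.*

*(b) No gap assumed. Let $0<r_0<1$ and $d_n-\log n/(2\log(1/r_0))\to\infty$. The source has $r=r_0$.*

*Proof sketch.* We build binary sources with a prescribed forecast tail. In (a), the ratio of successive terms drops by a random amount, zero or $(\rho_0/r_0)^i$, at each lag $i$. Such a drop changes the conditional probabilities by only $O(\rho_0^i)$, but it changes $\mathcal T(d)$ by a large factor once $d\gg(r_0/\rho_0)^i$. Averaging over the drops produces one hard source. The full proof is in Appendix C.

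Some freedom in $r$ is natural in (a), since $r$ is what the learner must estimate. Because $\beta$ is continuous, Theorems 1 and 2 identify the worst-case exponent for each pair of rates. Narrower classes of sources may allow more.

## 5 Two questions about Markov worlds

Szpankowski (n.d.) calls an estimator *model-free* if it depends only on the counts of the pairs $(S_t,S_{t+d})$, $0\le t<n-d$. That paper proves the barrier $d^*(n)$ for independent pairs and for plug-ins with deterministic corrections. It leaves open the case of an arbitrary such estimator on a trajectory, whose overlapping pairs carry extra information.

**Theorem 3 (One lag is not enough).** *Let $S$ be the symmetric chain on $\{\pm1\}$ with $\mathbb E S_0S_1=\lambda\in[\lambda_1,\lambda_0]\subset(0,1)$. Suppose that*
$$\frac{\log n}{2\log(1/\lambda_0)}\le d_n\le\frac n4 .$$
*If $\hat{\mathcal T}_n$ is any function of the lag-$d_n$ pair counts, then $\limsup_n\mathbb P_\lambda(\hat{\mathcal T}_n\text{ fails})=1$ for Lebesgue-almost every $\lambda$.*

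So in Markov worlds the logarithmic barrier comes from using a single lag. Theorem 1 passes it without a model, using lags up to about $\log^2n$.

The second question concerns defective chains. The same paper conjectures, in its Remark 8, a uniform horizon of order $n^{1/(2m)}$ near a Jordan block of size $m$.

**Theorem 4 (Defective chains).** *Let $K$ be an entrywise positive kernel with $r=|\lambda_2|>0$. Let $m$ be the size of its largest Jordan block at modulus $r$. Let $\mathcal K_n$ consist of the stationary chains whose kernels are within $n^{-1/2}$ of $K$ entrywise.*

*(i) If $d_n\to\infty$ and $d_n=o(n^{1/(2m)})$, the fitted chain estimates $\mathcal T(d_n)$ with relative error $o_P(1)$, uniformly over $\mathcal K_n$.*

*(ii) There is a constant $C$ such that, for $d_n\ge Cn^{1/(2m)}$ and large $n$, every estimator fails with probability at least $\frac14$ at some chain in $\mathcal K_n$.*

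Both theorems are proved in Appendix D.

**Remark 1 (Pointwise and uniform horizons).** At $K$ itself, Theorem 1 gives $n^{1/2-\eta}$ for every $m$. Merging roots is correct at $K$ and wrong at nearby chains whose roots have split. Theorem 4 shows that, for $m\ge2$, no estimator can make this guarantee locally uniform.

**Conclusion.** A correct model is not needed to learn the value of very late information. It is enough that the slowest modes stand clear of the part of the forecast that no finite filter removes. The ratio $\mu/\mu_e$ then sets the worst-case exponent. Two problems remain: a computationally efficient estimator with the same horizon, and the locally uniform horizon for hidden sources.

# Appendix

## A Proof of Lemma 1

Work in the complexified Hilbert space. The series $G(w)=\sum_{d\ge0}Z_dw^{-d-1}$ converges for $|w|>r$, and on no larger region of this form. For any polynomial $R$, the product $R(w)G(w)$ is a polynomial plus $\sum_{d\ge0}(RZ)_dw^{-d-1}$. Hence $G$ is meromorphic in $|w|>\rho$. It has finitely many poles outside each larger circle, and at least one pole on $|w|=r$.

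Move the contour in $Z_d=\frac1{2\pi i}\oint w^dG(w)\,dw$ to a pole-free circle with radius in $(\rho,\rho']$. This gives
$$Z_d=\sum_\lambda\sum_{k<m_\lambda}\binom dk\lambda^{d-k}X_{\lambda,k}+O(\rho'^d),\qquad X_{\lambda,m_\lambda-1}\ne0,$$
where $\lambda$ runs over the poles outside that circle and $m_\lambda$ is the order of $\lambda$.

Let $U$ collect the terms with $|\lambda|=r$. Let $Q$ and $Q_1$ be the products of $(z-\lambda)^{m_\lambda}$ over $|\lambda|=r$ and over the remaining poles, respectively. They are real, by conjugate symmetry. A polynomial annihilates $U$ exactly when $Q$ divides it. This proves (i) and (ii).

The upper bound in (iii) is immediate. For the lower bound, choose a root $\lambda$ of $Q$ with multiplicity $m$. Let $R=\prod(z-\lambda')$ over the other distinct roots of $Q$. Then
$$(RU)_d=R(\lambda)\binom d{m-1}\lambda^{d-m+1}X_{\lambda,m-1}+O(d^{m-2}r^d).$$
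For large $d$, it follows that $\|Z_{d+i}\|\ge cd^{m-1}r^d$ for some $0\le i<p$. Monotonicity transfers this bound to $\|Z_d\|$, and also handles small $d$. Now $Z_d/\|Z_d\|$ is within $o(1)$ of a bounded subset of the finite-dimensional span of $U$, which proves compactness.

The map $Z\mapsto\mathbb E|Z|$ is continuous and positive on the compact closure of these unit vectors. Thus $\bar{\mathcal V}(d)\asymp\|Z_d\|$.

Finally, $\mathcal T(d)=\mathbb E\,\mathrm{KL}(\pi+Z_d\,\|\,\pi)$. This divergence is at most $\sum_sZ_d(s)^2/\pi(s)$, and its ratio to that sum tends to $\frac12$ as $|Z_d|\to0$. Compactness makes the sums, divided by $\|Z_d\|^2$, uniformly integrable. Since $Z_d\to0$ in probability, (iv) follows. ∎

## B Proofs of Theorem 1 and Corollary 1

**Sampling error.** Each empirical frequency used concerns an event spanning at most $2J$ consecutive times. By summable mixing, its variance is at most $CJ/n$. There are only $(\log n)^{O(1)}$ such frequencies. By Markov's inequality, with probability tending to one,
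$$\max_j|\hat D_j-D_j|,\quad|\hat P_W-P_W|,\quad|\hat\pi-\pi|\ \le\ \varepsilon:=e^{L/2}/\sqrt n .$$
We work on this event, with $n$ large. Note that $C^L$ and $\ell^{C\ell}$ are $n^{o(1)}$, and that $4^\ell\varepsilon\le\tau$.

Let $E_\ell$ denote conditional expectation given $W$. We have $|Y_j(u)-E_\ell Z_j(u)|\le C\min\{1,\varepsilon/P_W(u)\}$. Each word therefore contributes at most $C\varepsilon$ to the squared norm, so
$$\|Y_j-E_\ell Z_j\|\le C\sqrt{N^\ell\varepsilon}=n^{-1/4+o(1)}.\tag{1}$$

**The window sees the slow part.** By martingale convergence, $E_\ell$ tends to the identity uniformly on compact sets of functions of the past. Lemma 1(iii) gives
$$\sup_d\|E_\ell Z_d-Z_d\|/\|Z_d\|\to0.\tag{2}$$
Define $(\Gamma Z)(u,s)=\mathbb E[\mathbf 1\{W=u\}Z(s)]$. Then $D_j=\Gamma Z_j$ and $|\Gamma Z|=\mathbb E|E_\ell Z|\le\|Z\|$. By (2) and Lemma 1, $|D_j|\asymp j^{m-1}r^j$. Likewise, $|\Gamma X|\ge c\|X\|$ for all $X$ in the span of $U$.

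For every real polynomial $R$ and every $j\ge1$, we claim that
$$\max_{0\le i<p}|\Gamma(RU)_{j+i}|\ \ge\ c\,j^{1-m}r^j\,|R\bmod Q|.\tag{3}$$
Indeed, by Lemma 1(i), $\max_{i<p}\|(RU)_i\|$ is a norm on polynomials modulo $Q$. The first $p$ terms of $RU$ are recovered from the terms $j,\dots,j+p-1$ by the $(-j)$-th power of the companion matrix of $Q$. That power has norm at most $Cj^{m-1}r^{-j}$, which proves (3).

**Step 1.** Since $|\hat D_L|\asymp L^{m-1}r^L$, its $L$-th root is $r+O(\log L/L)=r+o(1/\ell)$. Hence
$$r-2/\ell\le\check r\le r-1/(2\ell).\tag{4}$$

**Step 2.** For $L\le j\le2L$ we have $|(Q\hat D)_j|\le C(r_1^j+\varepsilon)\le\check r^{\,j}$. So degree $p$ is feasible.

If $A$ is monic of degree less than $p$, then $|A\bmod Q|=|A|\ge1$, and (3) gives
$$\max_{i<p}|(A\hat D)_{L+i}|\ge|A|\big(cL^{1-m}r^L-Cr_1^L-C\varepsilon\big)>\check r^{\,L}.$$
The last inequality holds because $(\check r/r)^L\le e^{-L/(2\ell)}$. Thus $\hat p=p$.

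**Step 3.** Choose $\rho'\in(\rho,r)$ with $\beta':=\beta(r,\rho')>\beta-\eta/2$. Take $Q_1$ from Lemma 1(ii), and set
$$j_*=\Big\lceil\frac{\log n}{2\log(1/\rho')}\Big\rceil .$$
The pair $(Q,Q_1)$ is admissible by (4). For $j_*\le j\le J$, its residual is at most $C(\rho'^j+\varepsilon)\le\tau$. The chosen pair therefore has $j_0\le j_*$.

All roots of $AB$ lie in the unit disc, so $|AB|\le4^\ell$. It follows that $|(ABD)_j|\le2\tau$ for $j_*\le j\le J$. Apply $Q_1$ and use Lemma 1(ii). For $j_*\le j<j_*+p$,
$$|\Gamma(Q_1ABU)_j|\le C\tau+C4^\ell\rho'^j\le C\tau .$$
By (3),
$$|Q_1AB\bmod Q|\le C\tau j_*^{m-1}r^{-j_*}=n^{-\beta'+o(1)}.$$

Every root $b$ of $Q_1B$ is at distance at least $1/(2\ell)$ from the roots of $Q$. In the fixed finite-dimensional algebra $\mathbb C[z]/(Q)$, the inverse of $z-b$ therefore has norm at most $C\ell^m$. There are at most $\ell+C$ such factors, so the inverse of $Q_1B$ has norm $n^{o(1)}$. Since $A$ and $Q$ are monic of the same degree,
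$$|A-Q|=|A\bmod Q|\le n^{-\beta'+o(1)}.\tag{5}$$

**Step 4.** By (5) and Rouché's theorem, each root $\lambda$ of $Q$ has exactly $m_\lambda$ roots of $A$ within distance $n^{-c}$. These groups are the clusters formed in Step 4.

The sum of a cluster is $\frac1{2\pi i}\oint zA'(z)/A(z)\,dz$, over a fixed small circle about $\lambda$. This integral is Lipschitz in the coefficients of $A$ near $Q$. Hence
$$\hat Q=\prod_\lambda(z-\hat\lambda)^{m_\lambda},\qquad|\hat\lambda-\lambda|\le\delta=n^{-\beta'+o(1)}.$$

**Step 5.** For $d\le L$, the theorem follows from (1), (2) and $\|Z_d\|\ge cr^L$.

Let $L<d\le n^{\beta-\eta}$, and put $t=d-L$. Then $d\delta\le n^{-\eta/2+o(1)}$. Let $b$ be the coefficient vector of $z^t\bmod Q$, so that $U_d=\sum_ib_iU_{L+i}$.

The vector $b$ solves the Hermite interpolation problem that matches the derivatives of $z^t$ of orders less than $m_\lambda$ at each $\lambda$. The matrix of this problem is invertible and depends smoothly on the distinct nodes. Its right side is $O(d^{m-1}r^t)$, and changes by $O(\delta d^mr^t)$ when the nodes move to $\hat\lambda$. Therefore
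$$|\hat b|\le Cd^{m-1}r^t,\qquad|\hat b-b|\le C\delta d^mr^t .\tag{6}$$

Now write
$$\hat Z_d-E_\ell U_d=\sum_i\hat b_i(Y_{L+i}-E_\ell U_{L+i})+\sum_i(\hat b_i-b_i)E_\ell U_{L+i}.$$
By (1), (6) and Lemma 1, its norm is at most
$$Cd^{m-1}r^d\Big[(r_1/r)^L+r^{-L}n^{-1/4+o(1)}+d\delta L^{m-1}\Big]=o(\|Z_d\|),$$
uniformly in $d$. Also $\|E_\ell U_d-Z_d\|=o(\|Z_d\|)$, by (2) and Lemma 1(i). This proves Theorem 1. ∎

**Proof of Corollary 1.** The entries of $Y_j$ are bounded by one. By (6),
$$\max_u|\hat Z_d(u)|\le Cr^{-L}\|Z_d\|,$$
and this also holds for $d\le L$. Replacing $\hat P_W$ by $P_W$ thus changes $\hat{\mathcal T}$ by $O(\varepsilon r^{-2L})\|Z_d\|^2$ and changes $\hat{\mathcal V}$ by $O(\varepsilon r^{-L})\|Z_d\|$. Both changes are negligible, as is replacing $\hat\pi$ by $\pi$. Theorem 1 and Lemma 1(iv) give the two estimation claims.

Relative to the Bayes action, the chosen action loses at most $2\max_a\|v_a\|_\infty\,\mathbb E|\hat Z_d-Z_d|$. This is $o_P(\bar{\mathcal V}(d))$. ∎

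## C Proof of Theorem 2

### C.1 Sources with a prescribed forecast

We use binary autoregressions of the mixture type (Raftery, 1985), built by regeneration as in Comets, Fernández and Ferrari (2002).

Consider sequences with $0<h_j\le Mr_0^j$ for $j\ge1$, where $M$ is fixed. Fix $\theta\in(1,1/r_0)$, and choose $\kappa>0$ with $\kappa M\sum_j(r_0\theta)^j\le\frac13$. Define
$$\Psi(z)=1+\kappa\sum_{j\ge1}h_jz^j,\qquad\sum_{j\ge1}a_jz^j=1-\frac1{\Psi(z)} .$$
The geometric series gives $\sum_j|a_j|\theta^j\le\frac12$. For two such sequences, it also gives $|a-a'|\le C|h-h'|$.

Independently at each time $t$, set $S_t=\operatorname{sign}(a_j)S_{t-j}$ with probability $|a_j|$. With the remaining probability, draw a fresh fair sign. Every chain of copies ends almost surely. This defines a stationary process with
$$\mathbb E[S_t\mid S_{<t}]=\sum_ja_jS_{t-j}.$$
The chain of copies from time $t\ge1$ reaches a time $\le0$ with probability at most $\theta^{-t}\sum_{k\ge1}2^{-k}=\theta^{-t}$. A union bound over $t\ge j$ gives $\alpha(j)\le C\theta^{-j}$.

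The innovations $\xi_t=S_t-\mathbb E[S_t\mid S_{<t}]$ are martingale differences with variance $\sigma^2\in[\frac34,1]$. Inverting the filter gives
$$\mathbb E[S_d\mid S_{\le0}]=\kappa\sum_{j\ge d}h_j\xi_{d-j}\qquad(d\ge1).$$
Consequently, for every polynomial $R$,
$$\|(RZ)_d\|^2=\sigma^2\kappa^2\sum_{j\ge d}(Rh)_j^2,\qquad\frac38\le\frac{\mathcal T(d)}{\kappa^2\sum_{j\ge d}h_j^2}\le1 .\tag{7}$$
The second statement uses $\frac12\|Z_d\|^2\le\mathcal T(d)\le\|Z_d\|^2$, which holds for a uniform binary marginal.

The laws of $S_0,\dots,S_n$ under $h$ and $h'$ satisfy
$$\mathrm{KL}\le C\big(n|h-h'|^2+|h-h'|\big).\tag{8}$$
To see this, put $\Delta=|a-a'|$. Couple the copying decisions so that they disagree with probability at most $\Delta$ at each time. A chain of copies visits at most two sites on average. So the coupled pasts $x,x'$ before time $0$ disagree at each site with probability at most $2\Delta$.

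Condition on these pasts. Along a common continuation, the conditional means at time $t\ge0$ lie in $[-\frac12,\frac12]$ and differ by at most $\Delta+V_t$, where
$$V_t=\sum_{j>t}|a_j|\,|x_{t-j}-x'_{t-j}|,\qquad V_t\le1,\qquad\mathbb EV_t\le2\Delta\theta^{-t}.$$
The one-step divergence is at most $C(\Delta+V_t)^2$. The chain rule and joint convexity of relative entropy give (8).

### C.2 One hard source

We randomize over infinitely many bits, as in the individual lower bounds of Antos and Lugosi (1998). Let $h^\omega$ be indexed by independent fair bits $\omega_i$.

Suppose that along a sequence of sample sizes there are indices $i=i(n)$ with the following two properties, uniformly in $\omega$. Flipping $\omega_i$ changes $h^\omega$ by $o(n^{-1/2})$ in $\ell^1$. It also changes $\mathcal T(d_n)$ by a factor greater than two.

The two success intervals are then disjoint. By (8) and Pinsker's inequality, the two failure probabilities sum to at least $1-o(1)$. Their average over $\omega$ is at least $\frac12-o(1)$. By the reverse Fatou lemma, some $\omega$ has limit superior at least $\frac12$. It remains to construct the families.

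**Case (a), $\rho_0>0$.** Put $\delta_i=(\rho_0/r_0)^i$. Choose $i_0$ with $\sum_{i\ge i_0}\delta_i<\min\{\eta,r_0-\rho_0\}$, and define
$$h_1=r_0,\qquad\frac{h_{j+1}}{h_j}=r_0-\sum_{i_0\le i\le j}\omega_i\delta_i .$$
Let $\lambda$ be the limit of these ratios. By (7), the source has $r=\lambda$, which lies in the required range. Moreover,
$$|h_{j+1}-\lambda h_j|\le r_0^j\sum_{i>j}\delta_i\le C\rho_0^j ,$$
so $\rho\le\rho_0$.

Flipping $\omega_i$ leaves $h_j$ unchanged for $j\le i$. For $j>i$ it changes $h_j$ by at most $(j-i)\delta_ir_0^{j-1}$, and by a factor at least $(1+\delta_i)^{j-i}$. The total $\ell^1$ change is at most $C\rho_0^i$. Take
$$i=\Big\lceil\frac{\log n+\log\log n}{2\log(1/\rho_0)}\Big\rceil .$$
Then $\rho_0^i=o(n^{-1/2})$ and $\delta_i=n^{-\beta(r_0,\rho_0)+o(1)}$. Hence $(d_n-i)\delta_i\to\infty$. By (7), the ratio of the two values of $\mathcal T(d_n)$ tends to infinity.

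**Case (a), $\rho_0=0$.** Take $h_j=\lambda^j$ with $\lambda=r_0-\eta'\sum_{i\ge1}\omega_i2^{-i}$, where $0<\eta'<\min\{\eta,r_0\}$. These sources have $r=\lambda$ and $\rho=0$. Flip a bit with $2^{-i}\asymp1/(\sqrt n\log n)$. Both properties follow, since $d_n2^{-i}\to\infty$.

**Case (b).** Choose $M$ with $M^2(1-r_0^2)>16$, and then $B$ with $M^2r_0^{2B}\le1$. Pass to a subsequence $n_i$ along which the delays increase by at least $B$. Set $h_j=r_0^j$, except that $h_j=M^{\omega_i}r_0^j$ at $j=d_{n_i}$. Every such source has $r=r_0$.

At $d=d_{n_i}$, the sum $\sum_{j\ge d}h_j^2$ is at least $M^2r_0^{2d}$ if $\omega_i=1$. It is at most $2r_0^{2d}/(1-r_0^2)$ if $\omega_i=0$. By (7), the two values of $\mathcal T(d)$ differ by a factor greater than two. The $\ell^1$ change is at most $Mr_0^d=o(n_i^{-1/2})$. ∎

## D Proofs for Markov worlds

### D.1 Proof of Theorem 3

Write $d=d_n$ and $M=n-d$. Constants here are uniform over $\lambda\in[\lambda_1,\lambda_0]$. The pair counts are determined by $X=(X_1,X_2,X_3)$, where
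$$X_1=\sum_{0\le t<M}S_t,\qquad X_2=\sum_{M\le t<n}S_t-\sum_{0\le t<d}S_t,\qquad X_3=\sum_{0\le t<M}S_tS_{t+d}.$$
We show that $X$ lies in a common box and is spread almost evenly over it, whatever $\lambda$ is.

**A common box.** The covariance of $S_0S_d$ and $S_jS_{j+d}$ is $\lambda^{2j}-\lambda^{2d}$ for $0\le j\le d$, and zero for larger $j$. Also $M\lambda^d\le\sqrt n$. Hence $\mathbb EX_1^2,\mathbb EX_3^2\le Cn$ and $\mathbb EX_2^2\le Cd$. For each $\epsilon>0$, there is therefore a box $\mathcal B$, independent of $\lambda$, with at most $C_\epsilon n\sqrt d$ lattice points and probability at least $1-\epsilon$.

**No heavy point.** Let $I$ be the set of even sites in $[1,d-1]$. Greedily choose a set $H\subset(2d,M)$ of at least $cn$ sites, no two at distance $1$ or $d$.

Condition on all spins outside $I\cup H$. The remaining spins are independent, and each takes either value with probability at least $c$. The vector $X$ is affine in them. The coefficient of $S_t$ is
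$$(1,-1,S_{t+d})\quad\text{for }t\in I,\qquad(1,0,S_{t-d}+S_{t+d})\quad\text{for }t\in H .$$

Split $H$ into $H_0$, where $S_{t-d}+S_{t+d}=0$, and its complement $H_1$. The sum $\sum_{t\in H}S_{t-d}S_{t+d}$ has mean $o(n)$ and variance $O(n)$, by the covariance formula at lag $2d$. So the event $G$ that both parts have at least $|H|/4$ sites has probability $1-o(1)$. This event depends only on the conditioned spins.

A sum of $k$ independent terms $\pm1$, each sign having probability at least $c$, has point masses at most $C/\sqrt k$. We apply this three times. The coordinate $X_2$ depends only on the spins in $I$. Given those, $X_3$ depends only on the spins in $H_1$. Given both sets, $X_1$ depends only on the spins in $H_0$. Thus
$$\mathbb P_\lambda(X=x,\ G)\le\frac C{n\sqrt d}\qquad\text{for every }x .$$

**Counting.** We have $\frac12\lambda^{2d}\le\mathcal T(d)\le\lambda^{2d}$. So any one estimated value succeeds only for a set of $\lambda$ of measure at most $C/d$. Summing over $x\in\mathcal B$,
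$$\int_{\lambda_1}^{\lambda_0}\mathbb P_\lambda(\text{success})\,d\lambda\le\epsilon+o(1)+\frac{CC_\epsilon}{d}.$$
Since $d\to\infty$ and $\epsilon$ is arbitrary, the integral tends to zero. Fatou's lemma completes the proof. ∎

### D.2 Proof of Theorem 4

Put $F=K-\mathbf 1\pi^\top$. The Jordan form gives $\|F^d\|\asymp d^{m-1}r^d$ in any fixed matrix norm.

**(i)** Expand $(F+E)^d$ according to the number $k$ of factors $E$. There are $\binom dk$ terms with $k$ such factors, each containing $k+1$ powers of $F$. Summing their bounds gives
$$\|(F+E)^d-F^d\|\le Cd^{m-1}r^d\big(e^{C\|E\|d^m}-1\big).\tag{9}$$
Uniformly over $\mathcal K_n$, the empirical kernel is within $O_P(n^{-1/2})$ of $K$. The stationary law depends smoothly on a positive kernel. So (9) applies to both the true and the fitted centered kernels.

When $d^m=o(\sqrt n)$, their $d$-th powers both equal $F^d$ up to relative error $o_P(1)$. As $d\to\infty$, both temporal informations are therefore
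$$(1+o_P(1))\cdot\frac12\sum_{s,s'}\frac{\pi(s)F^d(s,s')^2}{\pi(s')} .$$

**(ii)** Choose a Jordan basis of $F$ that is closed under conjugation. Take a block $\lambda I+\mathcal N$ of size $m$, with $|\lambda|=r$. Add $(\epsilon\lambda)^m$ to its $(m,1)$ entry, where $\epsilon=c_0n^{-1/(2m)}$. If $\lambda$ is not real, make the conjugate change in the conjugate block.

The resulting perturbation $E$ is real. It satisfies $E\mathbf 1=0$ and $\pi^\top E=0$, because it involves only nonzero eigenvalues of $F$. For small $c_0$ and large $n$, the kernel $K'=K+E$ is positive, lies in $\mathcal K_n$, and has stationary law $\pi$. The relative entropy between the two trajectory laws is at most $Cn\epsilon^{2m}\le\frac12$. Their total variation distance is therefore at most $\frac12$.

The perturbed block is $\lambda I+\mathcal N'$, with $\mathcal N'^m=(\epsilon\lambda)^mI$. The $(1,m)$ entry of its $d$-th power is
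$$\lambda^{d-m+1}\sum_{k\ge0}\binom d{m-1+km}\epsilon^{km}.$$
All terms in the sum are nonnegative. Keeping the term $k=1$ gives
$$\|(F+E)^d\|\ge c\,d^{m-1}r^d(d\epsilon)^m .$$

Pinsker's inequality bounds $\mathcal T_{K'}(d)$ below by $c\|(F+E)^d\|^2$. The $\chi^2$ bound gives $\mathcal T_K(d)\le C\|F^d\|^2$. Hence
$$\mathcal T_{K'}(d)/\mathcal T_K(d)\ge c(d\epsilon)^{2m}>2$$
once $d\ge Cn^{1/(2m)}$. The two success intervals are then disjoint, so the two failure probabilities sum to at least $\frac12$. One of them is at least $\frac14$. ∎
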